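# Conflicting Set-Valued Policies: A Square-Root Threshold and the Minimax Conflict Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment rules learned in different studies often contradict each other, and set-valued policies have been proposed as a remedy. We determine how much they can help. Two studies with independent samples of size $n$ recommend at most $L_1$ and $L_2$ of $K$ treatments to each patient. They *conflict* if their sets share no $\varepsilon$-optimal treatment. We assume bounded outcomes, propensities of order $1/K$, a covariate density on $[0,1]^d$ bounded above and below, and $s$-Hölder conditional means. Let $N=n\varepsilon^{2+d/s}/K$.

If $L_1L_2\ge K$, the conflict probability can be made exponentially small in $N$, so $\lceil\sqrt K\rceil$ treatments per study suffice. If $L_1L_2<K$ and the studies share no random seed, the worst-case conflict probability for a given patient is at least $1-L_1L_2/K$ at every sample size, and this value is attained in the limit. With a shared seed and $L_1L_2<K$, the minimax conflict probability is of order
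$$\min\{1,\ \log K/\sqrt N\}^{L_1L_2},$$
with constants that depend on $L_1,L_2$ but not on $n,K,\varepsilon$. If both studies must run the same algorithm with at most two or three treatments, the threshold and the exponent become 3 and 7, respectively. For singletons, we obtain the optimal sample complexity of replicable best-arm selection under balanced non-adaptive sampling. The lower bound rests on a volume identity that makes the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma quantitative in every codimension.

## 1 Introduction

Individualized treatment rules are hard to trust when two sound analyses give the same patient incompatible advice. Such disagreement is common in practice [2]. Fuentes-Vicente et al. [1] attribute much of it to treatments with indistinguishable outcomes, and propose recommending a set of treatments. Their theory concerns coverage and policy evaluation. It leaves open the question behind the proposal: *can short sets prevent conflicting recommendations, and how short can they be?*

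Reporting every plausible treatment prevents conflict, but may return all $K$ options. Reporting the few best estimates does not prevent it. If sixteen treatments are tied and the estimated rankings are uniformly random, two top-four lists are disjoint with probability $\binom{12}{4}/\binom{16}{4}\approx0.27$, however large the studies are.

Yet four treatments are enough in this example. Arrange the sixteen in a square. The first study reports the row containing its best estimate, and the second reports its best treatment in each row. Both then discard clearly inferior options. We show that this square-root size is optimal, and we determine the best achievable conflict rate for shorter sets.

**Contributions:** We define conflict between set-valued policies and prove that it has a sharp threshold at $K=L_1L_2$ (Section 3). For larger $K$, we find the minimax rate with a shared seed, jointly in the sample size, the number of treatments and the tolerance. We also find the exact limiting probability without a seed. The results extend to identical learners and, for suitable set sizes, to more than two studies. The upper bounds come from post-processing an estimator of the conditional means (Section 4). The lower bounds apply to all learning algorithms and follow from a quantitative KKM inequality (Section 5).

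**Related work:** Set-valued treatment rules have been studied for competing outcomes [3], near-optimal alternatives [4] and uncertainty quantification [1]. Without injected randomness, the conformal method of [1] calibrates its sets to contain the recommendation of a separately trained learner. This is an agreement guarantee between a singleton and a set of unrestricted size, and it suggested our formulation.

Replicability [5] asks two runs with a shared seed to return identical outputs. Pointwise replicability [6] is the closest notion to our case $L_1=L_2=1$. For selecting among $K$ arms with disagreement probability $\rho$, the bounds of [7, 8] use at least of order $\log^3K/(\rho\varepsilon)^2$ samples per arm. A $\log^2$ dependence on the number of candidates is known for finite hypothesis classes, up to further factors in $1/\rho$ [9]. Corollary 1 gives matching upper and lower bounds for arms.

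List replicability [10, 11] asks that a single output fall in a short list determined by the unknown distribution. Here, each study must report its list. The fixed-point argument for Theorem 2 adapts those of [10, 11]. Neighborhood KKM lemmas [12, 13] find *one* point near many colors, whereas a lower bound against a random seed needs the *measure* of such points. For two colors this is an isoperimetric problem [14]. Mirzakhani and Vondrák [15] found the least area of the set where two parts of a Sperner partition meet, and asked about more parts. Proposition 4 gives an order-of-magnitude bound of this kind for Lipschitz functions. It does not determine their extremal volume.

We borrow several tools. Grid and triangular intersecting families, and the square-root bound on their load, come from quorum systems [17–19]. Exponential shifts were used to control multiple near-ties in [20]. The polynomial-volume argument is modeled on Milnor's [16]. For identical learners we use a theorem of Füredi [21] and Barmak's star clusters [22]. The role of projective planes in the relevant complexes was observed in [23].

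## 2 Background and Notations

An observation $(X,A,Y)\sim P$ consists of covariates $X\in\mathcal X=[0,1]^d$, a treatment $A\in\mathcal A=[K]$ with $K\ge2$, and an outcome $Y\in[0,1]$. The case $d=0$ is a single stratum. Let $\mu(x,a)=E_P[Y\mid X=x,A=a]$. Under consistency and unconfoundedness, this is the conditional mean potential outcome.

**Assumption 1.** Fix $s,H>0$ and $\kappa\ge1$. The density of $(X,A)$ lies in $[1/(\kappa K),\kappa/K]$ *(Overlap)*. Each $\mu(\cdot,a)$ has derivatives of all orders less than $s$, and differs at $x'$ from the corresponding Taylor polynomial at $x$ by at most $H\|x'-x\|^s$ *(Smoothness)*.

Let $\mathcal M$ be the set of such laws. The covariate density and the propensity score are unknown.

**Near-optimal treatments.** Fix a tolerance $\varepsilon\in(0,1/8]$ and define
$$\Pi_\varepsilon(x)=\{a:\mu(x,a)\ge\max_b\mu(x,b)-\varepsilon\},\qquad N=\frac{n\,\varepsilon^{2+d/s}}{K}.$$
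The quantity $N$ is the squared signal-to-noise ratio for an effect of size $\varepsilon$ on a neighborhood of radius $\varepsilon^{1/s}$.

We write $\Delta_k$ for the probability simplex in $\mathbb R^k$. Unless stated otherwise, positive constants $c,c',c''$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(d,s,H,\kappa)$, the number of studies and their size caps.

## 3 Conflict between set-valued policies

**Definition 1 (Protocol).** Studies $i=1,2$ observe independent samples of $n$ i.i.d. draws from $P$. A protocol specifies, for each study, a measurable rule that returns a set-valued policy $C_i$ with $1\le|C_i(x)|\le L_i$. The rule may use the study's sample, independent private randomness, and a shared *seed* independent of the data. The two rules may differ.

**Definition 2 (Conflict).** The studies conflict at $x$ if $C_1(x)\cap C_2(x)\cap\Pi_\varepsilon(x)=\emptyset$. For a new patient $X_{n+1}\sim P_X$, the conditional and marginal minimax conflict probabilities are
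$$R_n=\inf\sup_{P\in\mathcal M}\sup_{x}\Pr(\text{conflict at }x),\qquad \bar R_n=\inf\sup_{P\in\mathcal M}\Pr(\text{conflict at }X_{n+1}),$$
where the infima are over protocols. Define $R_n^\circ$ as $R_n$, but over protocols without a seed.

Absence of conflict means that a clinician can follow both studies and treat the patient well. Without the near-optimality requirement, both studies could simply always include treatment 1. Note that $\bar R_n\le R_n\le R_n^\circ$.

**Theorem 1 (Minimax conflict rate).** *Let $\ell=L_1L_2$. Under Assumption 1, the following hold for all $n\ge1$, $K\ge2$ and $\varepsilon\in(0,1/8]$.*

*(i) If $K>\ell$, then*
$$\bar R_n\asymp R_n\asymp\min\Big\{1,\frac{\log K}{\sqrt N}\Big\}^{\ell}.$$

*(ii) If $K\le\ell$, then $R_n^\circ\le c'Ke^{-cN}$. If also $\min(L_1,L_2)<K$, then $\bar R_n\ge\frac12K^{-3}e^{-c''N}$. The constants in (ii) depend only on $(d,s,H,\kappa)$.*

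For $K>\ell$ and sufficiently small $\alpha$, the sample size needed for conflict probability $\alpha$ is therefore
$$n\asymp K\log^2K\;\varepsilon^{-2-d/s}\;\alpha^{-2/(L_1L_2)}.$$
Allowing three treatments in place of one reduces the last factor from $\alpha^{-2}$ to $\alpha^{-2/9}$.

*Remark 1.* The protocols attaining Theorem 1 also satisfy $C_1(x)\cup C_2(x)\subseteq\Pi_\varepsilon(x)$ with probability at least $1-c'Ke^{-cN}$. Their expected set-policy value, in the sense of [1], is thus within $\varepsilon+c'Ke^{-cN}$ of the optimal value for *every* choice function.

Without a seed, more data cannot move the threshold.

**Theorem 2 (No shared seed).** *Under Assumption 1, if $K>L_1L_2$, then $R_n^\circ\ge1-L_1L_2/K$ for every $n$. For fixed $K$ and $\varepsilon$, $R_n^\circ\to1-L_1L_2/K$ as $n\to\infty$.*

The next result treats two variations on Definition 1.

**Theorem 3 (Identical learners and more studies).** *Suppose Assumption 1 holds, and write $t_n=\min\{1,\log K/\sqrt N\}$.*

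*(i) Require both studies to use the same rule, with cap $L$. Let $\ell_+=L^2-L+1$. Let $\ell_-=L(L+1)/2$ for $L\ne3$, and $\ell_-=7$ for $L=3$. Then $R_n\lesssim t_n^{\ell_-}$. If $K\le\ell_-$, then $R_n^\circ\lesssim e^{-cN}$. If $K>\ell_+$, then $\bar R_n\gtrsim t_n^{\ell_+}$. In particular, for $L=1,2,3$, the threshold and the exponent are exactly $1,3,7$.*

*(ii) Consider $m\ge2$ independent studies, which conflict if $\bigcap_iC_i(x)\cap\Pi_\varepsilon(x)=\emptyset$. Let $\ell=b_1\cdots b_m$ for positive integers $b_i$, and let $L_i=\ell/b_i$. If $K>\ell$, then $\bar R_n\asymp R_n\asymp t_n^\ell$. If $K\le\ell$, then $R_n^\circ\lesssim e^{-cN}$.*

**Corollary 1 (Replicable best-arm selection).** *Each of $K$ arms with rewards in $[0,1]$ is sampled $n_0$ times. We require that a run return an $\varepsilon$-optimal arm with probability at least $1-\beta$, and that two runs with the same seed agree with probability at least $1-\rho$. This is achievable with*
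$$n_0=O\Big(\frac{\log^2K}{\rho^2\varepsilon^2}+\frac{\log(K/\beta)}{\varepsilon^2}\Big).$$
*If $\beta\le\rho\le\rho_0$, for a universal $\rho_0>0$, then $n_0=\Omega(\log^2K/(\rho^2\varepsilon^2))$ is necessary.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 4 Set-valued policy learning with quorums

### 4.1 The grid method

Suppose $K\le L_1L_2$, and let $\hat\mu_i$ be the estimator of study $i$. Split the treatments in advance into at most $L_2$ rows of at most $L_1$ treatments. Study 1 keeps a row containing its largest estimate. Study 2 keeps one treatment with the largest estimate in each row. Each study then removes the treatments whose estimate is more than $3\varepsilon/4$ below its own maximum.

**Proposition 1.** *At every $x$ where $\max_{i,a}|\hat\mu_i(x,a)-\mu(x,a)|\le\varepsilon/8$, the two sets intersect and are contained in $\Pi_\varepsilon(x)$.*

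The proof is in Appendix A.1. The statement is deterministic, so it also covers different learners trained on the same data.

### 4.2 The slot method

When $K>\ell$, the treatments no longer fit in the grid. We place $\ell$ *slots* there instead. Slot $j$ holds the smallest label among the $j$ highest-ranked treatments. Its weight is proportional to the gap between ranks $j$ and $j+1$, after truncation. Two studies agree on the content of a slot whenever that gap is large, so it suffices that they select a common heavy slot.

**Definition 3 (Slot scheme).** A slot scheme with margin $\gamma>0$ consists of measurable maps $J_1,\dots,J_m$ from $\Delta_\ell$ to nonempty subsets of $[\ell]$, with two properties:

1. $|J_i(q)|\le L_i$ and $J_i(q)\subseteq\operatorname{supp}(q)$.
2. If $q,q^1,\dots,q^m\in\Delta_\ell$ and $\|q^i-q\|_\infty\le\gamma$ for all $i$, then some $j\in\bigcap_iJ_i(q^i)$ has $q_j\ge\gamma$.

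**Lemma 1.** *A slot scheme exists in each of the following cases: (a) $\ell=b_1\cdots b_m$ and $L_i=\ell/b_i$; (b) $m=2$, $J_1=J_2$ with cap $L$, and $\ell=L(L+1)/2$; (c) $m=2$, $J_1=J_2$ with cap 3, and $\ell=7$.*

Case (a) includes all pairs of caps, by taking $b_1=L_2$ and $b_2=L_1$. See Appendix A.2 for the proof.

Set $\tau=\varepsilon/16$ and $\eta=\log(K+1)/\tau$. The seed consists of i.i.d. variables $G_1,\dots,G_K$ with density proportional to $e^{-\eta u}$ on $[0,\tau]$.

**Algorithm 1 (Slot method, study $i$, patient $x$).**

1. Compute $y_a=\hat\mu_i(x,a)+G_a$. Sort these as $y_{(1)}\ge\dots\ge y_{(K)}$, breaking ties by label. Put $y_{(j)}=-\infty$ for $j>K$.
2. For $0\le j\le\ell$, let $g_j(y)=\min\{\tau,\ y_{(1)}-y_{(j+1)}\}$.
3. For $j\in[\ell]$, let $a_j(y)$ be the smallest label among the first $\min(j,K)$ treatments in the ranking.
4. If $g_\ell(y)=0$, return $\{a_1(y)\}$. Otherwise, set $q_j(y)=(g_j(y)-g_{j-1}(y))/g_\ell(y)$ and return $C_i(x)=\{a_j(y):j\in J_i(q(y))\}$.

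**Assumption 2.** The estimators are jointly independent of the seed. At $x$, there is a nonrandom $\bar\mu\in\mathbb R^K$ such that, for all $i,a$ and $u\ge0$,
$$|\bar\mu_a-\mu(x,a)|\le\tau,\qquad \Pr(|\hat\mu_i(x,a)-\bar\mu_a|\ge u)\le Be^{-u^2/\sigma^2}.$$

No independence across treatments or studies is needed. A bias common to all studies only has to be small compared with $\varepsilon$.

**Proposition 2.** *Under Assumption 2, Algorithm 1 with a slot scheme of margin $\gamma$ satisfies*
$$\Pr\Big(\bigcup_iC_i(x)\not\subseteq\Pi_\varepsilon(x)\Big)\le mBKe^{-\tau^2/\sigma^2},\qquad \Pr(\text{conflict at }x)\le c'\Big(\frac{\sigma\log K}{\varepsilon}\Big)^{\ell},$$
*where $c'$ depends only on $(m,\ell,\gamma,B)$. If $K\le\ell$ and we set $G=0$, the conflict probability is at most $mBKe^{-\gamma^2\tau^2/(36\sigma^2)}$.*

The proof is in Appendix A.3. It shows that, for small estimation errors, a conflict requires $\ell+1=L_1L_2+1$ nearly tied scores. Two top lists can already be disjoint with $L_1+L_2$ such scores.

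## 5 A quantitative KKM inequality

We use the following form of the KKM lemma [24]:

> (KKM) A continuous map $f:\Delta_K\to\Delta_K$ that sends every face into itself is onto.

Indeed, for a target $u$, the closed sets $\{f_a\ge u_a\}$ form a KKM cover, and $f=u$ at any common point.

This yields one difficult distribution for each value of the seed. Theorem 1 requires a set of difficult distributions with large enough measure. The next identity supplies it.

Write $|\theta|=\sum_a\theta_a$ and $\Omega=\{\theta\in[0,\infty)^K:|\theta|\ge1\}$. For a square matrix $M$, let $\operatorname{tr}_\ell M$ be the sum of its principal $\ell\times\ell$ minors, so that $\det(I+tM)=\sum_\ell t^\ell\operatorname{tr}_\ell M$.

**Proposition 3 (Volume identity).** *Let $p:\Omega\to\Delta_K$ be Lipschitz, with $p_a(\theta)=0$ whenever $\theta_a=0$. For $1\le\ell<K$, its Jacobian matrix $Dp$ satisfies*
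$$\int_\Omega\operatorname{tr}_\ell Dp(\theta)\,e^{-|\theta|}\,d\theta=\frac1{e\,\ell!}\sum_{k=0}^{K-1-\ell}\frac1{k!}.$$

The right side is positive and does not depend on $p$. The integrand vanishes almost everywhere on the set where $p$ has at most $\ell$ nonzero coordinates. A bound on $Dp$ therefore forces more than $\ell$ coordinates to be active on a set of substantial measure.

**Proposition 4.** *Let $1\le\ell<K$. There is a probability measure $Q$ on $\{v\in[0,1]^K:\max_av_a=1\}$, depending only on $K$ and $\ell$, with the following property. Suppose that $r:[0,1]^K\to[0,1]^K$ satisfies $\sum_ar_a\le1$, that $r_a(v)=0$ when $v_a=0$, and that each $r_a$ is $\Lambda$-Lipschitz in Euclidean norm. Then*
$$Q\Big\{\max_ar_a\le\frac1{\ell+1}+w_0\Big\}\ge c_\ell\min\Big\{1,\frac{\log K}{\Lambda}\Big\}^\ell,\qquad w_0=\frac1{2\ell(\ell+1)},$$
*where $c_\ell>0$ depends only on $\ell$.*

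Both proofs are in Appendix B. In the application, $r_a$ is a normalized probability of recommending treatment $a$. Frequent agreement requires some $r_a$ to be almost $1/\ell$, and Fisher information gives $\Lambda\lesssim1+\sqrt N$.

## 6 Conclusion

Under Assumption 1, the ability of two set-valued policies to avoid conflict is governed by the product of their sizes. This product is the largest number of treatments for which conflict can be made exponentially rare. For more treatments, it is the exponent of the minimax rate with a shared seed. The optimal procedures only post-process estimated conditional means.

The results concern offline data and hard caps on set size. The constants in Theorem 1(i) depend on the caps and have not been optimized. For identical learners with $L\ge4$, our upper and lower bounds have exponents $L(L+1)/2$ and $L^2-L+1$, and we have not closed this gap.

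## A Details on the upper bounds

### A.1 Proof of Proposition 1

Put $u=\varepsilon/8$ and $\mu^*=\max_a\mu(x,a)$. The row chosen by study 1 contains a treatment with mean at least $\mu^*-2u$. The treatment that study 2 keeps in this row therefore has mean at least $\mu^*-4u$. In either study, its estimate is within $6u$ of the largest estimate, so neither study removes it. Conversely, every treatment that is not removed has mean at least $\mu^*-8u$. ∎

### A.2 Proof of Lemma 1

In (a) and (b), ties are broken by label, and slots of weight zero are removed at the end. A slot of largest weight is always retained, so the sets are nonempty.

**(a)** Identify the slots with the leaves of a tree in which every node at depth $i-1$ has $b_i$ children. Give each node the largest weight of a leaf below it. The map $J_i$ picks a heaviest child of every node at depth $i-1$, and returns the $\ell/b_i$ leaves below the picked children.

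Let $\gamma=1/((2m+2)\ell)$. Descend from the root, following the pick of study $i$ at step $i$. The root has $q$-weight at least $1/\ell$, and each step loses at most $2\gamma$. The final leaf $j$ is selected by every study and has $q_j\ge2\gamma$. Since $q_j^i\ge\gamma>0$, no study removes it.

**(b)** Arrange the slots in rows of lengths $1,\dots,L$. If the largest weight is in row $k$, return row $k$ together with a heaviest slot from each later row. This gives $k+(L-k)=L$ slots.

Let $\gamma=1/(6\ell)$. By symmetry, suppose that the studies choose rows $k_1\le k_2$. The heaviest slot $j$ of row $k_2$ according to study 1 is selected by both. As in (a), $q_j\ge1/\ell-4\gamma=2\gamma$, and it is not removed.

**(c)** For nonempty $S\subseteq[7]$, define a simplicial complex $\mathcal I_S$. Its vertices are the nonempty subsets of $S$ of size at most three, and its faces are the pairwise intersecting families. We claim that $\mathcal I_S$ is $(|S|-2)$-connected.

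Enlarge each vertex to a fixed superset in $S$ of size $\min(3,|S|)$. A face together with its image is again a face. Hence $\mathcal I_S$ deformation retracts onto the subcomplex spanned by the sets of that size. For $|S|\le5$, this subcomplex is a simplex. For $|S|=6$, only complementary triples are disjoint, so it is the join of ten 0-spheres, which is a 9-sphere.

For $|S|=7$, take the seven lines of a Fano plane on $S$. Two lines cover five points, so a triple is disjoint from at most one line. Every face with at most six vertices thus lies in the closed star of some line. The lines intersect pairwise, so every intersection of these stars is a cone. By the nerve theorem, their union is contractible. This union contains the 5-skeleton, so every map from a sphere of dimension at most five is null-homotopic. The claim follows.

By the claim, we can extend face by face to obtain a continuous map $\Psi:\Delta_7\to\mathcal I_{[7]}$ that sends the face indexed by $S$ into $\mathcal I_S$. For $q\in\Delta_7$, let $\tilde q\in\Delta_7$ be proportional to $(q_j-1/14)_+$. This depends continuously on $q$, because $\max_jq_j\ge1/7$. Let $J(q)$ be a vertex with largest barycentric coordinate in $\Psi(\tilde q)$. There are 63 vertices, so that coordinate is at least $1/63$. Also, $J(q)\subseteq\{j:q_j>1/14\}$.

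By uniform continuity, there is $\gamma\in(0,1/28]$ such that inputs within $2\gamma$ give barycentric coordinates differing by less than $1/63$. Then $J(q^1)$ and $J(q^2)$ both have positive coordinates in $\Psi(\tilde q^2)$, so they intersect. A common element has $q_j\ge1/14-\gamma\ge\gamma$. ∎

### A.3 Proof of Proposition 2

Put $c_0=\gamma/6\le1/6$.

**Lemma 2 (Stability).** *Let $y\in\mathbb R^K$ have $g=g_\ell(y)>0$. Suppose that the score vectors $y^1,\dots,y^m$ satisfy*
$$|y_a^i-y_a|\le c_0\max\{g,\ y_{(1)}-y_a\}\quad\text{for all }i,a.$$
*Then the sets returned by Algorithm 1 from these vectors have a common element.*

*Proof.* Translate all vectors so that $y_{(1)}=0$. The functions $\phi_\pm(u)=u\pm c_0\max\{g,-u\}$ are increasing. Hence $\phi_-(y_{(j)})\le y^i_{(j)}\le\phi_+(y_{(j)})$ for $j\le K$, and in particular $|y^i_{(1)}|\le c_0g$.

We show that $|g_j(y^i)-g_j(y)|\le2c_0g$ for $j\le\ell$. If $y_{(j+1)}\ge-g$, both order statistics in $g_j$ move by at most $c_0g$. Otherwise $y_{(\ell+1)}<-g$, which forces $g=\tau=g_j(y)$. In that case $y^i_{(j+1)}\le\phi_+(-g)=-g+c_0g$, so $\tau-2c_0g\le g_j(y^i)\le\tau$.

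It follows that $g_\ell(y^i)>0$ and
$$|q_j(y^i)-q_j(y)|\le q_j(y^i)\Big|1-\frac{g_\ell(y^i)}g\Big|+4c_0\le\gamma.$$
The slot scheme provides a common slot $j$ with $g_j(y)-g_{j-1}(y)\ge6c_0g$. In particular, $g_{j-1}(y)<\tau$. Thus $j\le K$ and $y_{(j)}=-g_{j-1}(y)$, while $y_{(j+1)}\le-g_j(y)$.

The top $j$ treatments of $y$ have $y^i$-scores at least $-g_{j-1}(y)-c_0g$. All others have $y^i$-scores at most $-g_j(y)+c_0g$, which is smaller. Every study therefore has the same top-$j$ set and returns $a_j(y)$. ∎

**Lemma 3 (Near-ties).** *Fix $\bar\mu\in\mathbb R^K$ and let $y=\bar\mu+G$. For $u\ge0$, the count $T(u)=|\{a:y_a\ge y_{(1)}-u\}|$ satisfies*
$$E\binom{T(u)-1}{\ell}\le e^{\ell+2}(e^{\eta u}-1)^\ell.$$

*Proof.* Let $S_a(z)=\Pr(y_a>z)$ and $S=\sum_aS_a$. On $[\bar\mu_a,\bar\mu_a+\tau]$,
$$S_a(z)+\frac1K=\frac{K+1}K\,e^{-\eta(z-\bar\mu_a)},$$
and $S_a$ is constant on either side of this interval. Hence $\log(S_a+1/K)$ is $\eta$-Lipschitz on $\mathbb R$, which gives
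$$\Pr(z-u\le y_a\le z)\le(e^{\eta u}-1)(S_a(z)+1/K).$$

There are almost surely no ties. The binomial coefficient counts the $\ell$-sets $F$ of treatments that exclude the winner $b$ and score within $u$ of it. Its expectation is
$$\sum_b\int(-S_b'(z))\sum_{F\not\ni b,\ |F|=\ell}\ \prod_{a\in F}\Pr(z-u\le y_a\le z)\prod_{a\notin F\cup\{b\}}(1-S_a(z))\,dz.$$
The last product is at most $e^{\ell+1-S(z)}$. The sum over $F$ of the first product is at most $(e^{\eta u}-1)^\ell(S(z)+1)^\ell/\ell!$. Summing over $b$ and substituting $w=S(z)+1$ bounds the expectation by
$$e^{\ell+2}(e^{\eta u}-1)^\ell\int_1^\infty\frac{w^\ell e^{-w}}{\ell!}\,dw.$$
The integral is at most one. ∎

**Accuracy.** Every returned treatment has a score within $\tau$ of its study's largest score. Its estimate is then within $2\tau$ of the largest estimate. If $|\hat\mu_i(x,a)-\bar\mu_a|\le\tau$ for all $i,a$, its true mean is within $6\tau\le\varepsilon$ of the best. A union bound proves the first claim.

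**Intersection.** Let $y=\bar\mu+G$, so that $g=g_\ell(y)>0$ almost surely. Let $V\ge0$ be independent of $G$, with $\Pr(V\ge v)=e^{-v^2}$, and set $U=\sigma V/c_0$. By Lemma 2 and Assumption 2,
$$\Pr\Big(\bigcap_iC_i(x)=\emptyset\,\Big|\,G\Big)\le mB\sum_a\Pr\big(U\ge\max\{g,y_{(1)}-y_a\}\mid G\big)=mB\,E[T(U)\mathbf 1\{U\ge g\}\mid G].$$
If $U\ge g$, then $U\ge\tau$ or $T(U)\ge\ell+1$. For integers $T\ge\ell+1$, we have $T\le(\ell+1)(T-\ell)\le(\ell+1)\binom{T-1}\ell$. Put $t=\eta\sigma$. Lemma 3 and the accuracy bound give
$$\Pr(\text{conflict at }x)\le2mBKe^{-c_0^2\tau^2/\sigma^2}+mB(\ell+1)e^{\ell+2}\,E(e^{tV/c_0}-1)^\ell.$$

Since $t\le32\sigma\log K/\varepsilon$, it suffices to bound the conflict probability by a multiple of $t^\ell$. We may assume $t\le1$. By convexity, $e^{tV/c_0}-1\le te^{V/c_0}$, and $Ee^{\ell V/c_0}$ is finite. This handles the second term. For the first, let $z=\log(K+1)\ge1$. Then $\tau^2/\sigma^2=z^2/t^2\ge(z^2+t^{-2})/2$, so
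$$Ke^{-c_0^2\tau^2/\sigma^2}\le e^{z-c_0^2z^2/2}\,e^{-c_0^2/(2t^2)}\le c't^\ell.$$

Finally, if $K\le\ell$, then $g_\ell(y)=\tau$ for every $y$. With $G=0$, Lemma 2 and the accuracy argument exclude conflict whenever all estimates are within $c_0\tau$ of $\bar\mu$. A union bound gives the last claim. ∎

### A.4 Upper bounds in Theorems 1 and 3 and Corollary 1

We verify Assumption 2 for local polynomial estimators. In this verification, constants depend only on $(d,s,H,\kappa)$.

Partition $\mathcal X$ into cubes of side $h$. Fix a treatment $a$ and the cube containing $x$. Let $\psi$ be the vector of monomials of degree less than $s$ in the coordinates of this cube, rescaled to $[0,1]^d$. Let $\Sigma$ and $\nu$ be the means of $\psi(X)\psi(X)^\top$ and $\psi(X)Y$, conditionally on $A=a$ and on $X$ lying in the cube. The rescaled covariate has conditional density at least $\kappa^{-2}$, so the smallest eigenvalue of $\Sigma$ is at least a positive constant.

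Let $\bar\mu_a$ be $\psi(x)^\top\Sigma^{-1}\nu$, clipped to $[0,1]$. Let $\hat\mu_i(x,a)$ be its empirical version, set to zero when undefined. Least squares reproduces the Taylor polynomial at $x$, so $|\bar\mu_a-\mu(x,a)|\le c'h^s$. Choose $h\asymp\varepsilon^{1/s}$ so that this is at most $\tau$.

Condition on the number $n'$ of observations in the cube with treatment $a$. The map $(\Sigma,\nu)\mapsto\Sigma^{-1}\nu$ is Lipschitz on a neighborhood of fixed radius. Hoeffding's inequality for each entry therefore gives, for $u\le1$,
$$\Pr(|\hat\mu_i(x,a)-\bar\mu_a|\ge u\mid n')\le Be^{-cn'u^2},$$
with $c\le1\le B$. The count $n'$ is binomial with mean at least $nh^d/(\kappa K)$, so
$$Ee^{-cn'u^2}\le\exp\{-cnh^du^2/(2\kappa K)\}.$$
For $u>1$, the probability is zero. Thus Assumption 2 holds at every $x$, with $\sigma=c'\varepsilon/\sqrt N$.

As $2\tau=\varepsilon/8$, Proposition 1 and a union bound give the upper bound in Theorem 1(ii). Proposition 2 and Lemma 1 give the upper bounds in Theorems 1(i) and 3. The accuracy statements in these two propositions give Remark 1.

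For Corollary 1, use sample means, for which $B=2$ and $\sigma^2=1/(2n_0)$. With $\ell=1$, both runs return the largest perturbed sample mean, and Proposition 2 applies. ∎

### A.5 Upper bound in Theorem 2

Use the estimators of Appendix A.4, with $G=0$ and $K$ slots arranged on a cycle. Since $g_K=\tau$, the slot weights $q^i=q(\hat\mu_i(x,\cdot))$ and $q=q(\bar\mu)$ are well defined. Let $\ell=L_1L_2$ and $\xi=N^{-1/4}$. Take $n$ large enough that $3\xi\le1/K$.

Study 1 privately draws a slot $j$ from $q^1$, and selects the slots of positive weight among $j,\dots,j+L_1-1$. Study 2 finds $\ell$ consecutive slots of total $q^2$-weight at least $\ell/K$, which exist by averaging. It splits them into $L_2$ blocks of length $L_1$. In each block it selects the last slot of weight at least $3\xi$, if there is one. At least one block has such a slot. Each study returns the treatments held by its selected slots.

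Suppose that all estimates are within $\xi\tau/4$ of $\bar\mu$. This event has probability tending to one, uniformly in $P$ and $x$. On it, $\|q^i-q\|_\infty\le\xi$, and all returned treatments are $\varepsilon$-optimal.

If $j$ lies in one of the blocks and $q_j^2\ge3\xi$, the slot $j'$ selected by study 2 in that block is among $j,\dots,j+L_1-1$. It has $q_{j'}\ge2\xi$ and $q^1_{j'}>0$, so study 1 also selects it. The gap after rank $j'$ in $\bar\mu$ is at least $2\xi\tau$. Both studies thus have the same top-$j'$ set, and they do not conflict. The slots $j$ just described have total $q^1$-weight at least $\ell/K-3\ell\xi$. Hence $\limsup_nR_n^\circ\le1-\ell/K$. ∎

## B Details on the lower bounds

### B.1 Proof of Proposition 3

For small $t\ge0$, the map $tp$ is a strict contraction. Hence $\Phi_t(\theta)=\theta+tp(\theta)$ is injective, with $\det(I+tDp)>0$ almost everywhere.

For each $z\ge1$, $\Phi_t$ sends the simplex $\{\theta\ge0:|\theta|=z\}$ into $\{\theta\ge0:|\theta|=z+t\}$, and sends each face into the corresponding face. By (KKM), this map is onto. Therefore $\Phi_t(\Omega)=\{\theta\ge0:|\theta|\ge1+t\}$.

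The change-of-variables formula for injective Lipschitz maps and the Gamma tail formula give
$$e^{-t}\int_\Omega\det(I+tDp)\,e^{-|\theta|}\,d\theta=\int_{\Phi_t(\Omega)}e^{-|\theta|}\,d\theta=e^{-1-t}\sum_{k=0}^{K-1}\frac{(1+t)^k}{k!}.$$
After cancelling $e^{-t}$, both sides are polynomials in $t$. Comparing the coefficients of $t^\ell$ proves the identity. ∎

### B.2 Proof of Proposition 4

**The measure $Q$.** Let $\theta$ have i.i.d. standard exponential coordinates, and put $\lambda=\frac12\log K$. On $\Omega$, define
$$v_a(\theta)=\min\Big\{1,\ \frac{\theta_a}{\min\{\lambda,\max_b\theta_b\}}\Big\}.$$
Then $\max_av_a(\theta)=1$, and $v_a(\theta)=0$ when $\theta_a=0$.

The denominator is 1-Lipschitz and at least $1/(2K)$ on the convex set $\Omega$. Each $v_a$ is therefore $4K$-Lipschitz, and $v$ is $4K^{3/2}$-Lipschitz. Where $\max_b\theta_b>\lambda$, the map $v$ is locally $1/\lambda$-Lipschitz. Set $\zeta(\theta)=1/\lambda$ there and $\zeta(\theta)=4K^{3/2}$ elsewhere, and define
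$$Z(\theta)=\mathbf 1_\Omega(\theta)\big(\lambda\zeta(\theta)+K/|\theta|\big)^\ell.$$
Since $K>\ell$,
$$\Pr(\max_b\theta_b\le\lambda)=(1-K^{-1/2})^K\le e^{-\sqrt K},\qquad E(K/|\theta|)^\ell=\prod_{k=1}^\ell\frac K{K-k}\le(\ell+1)^\ell.$$
Hence $EZ$ is bounded by a constant depending only on $\ell$. Let $Q$ be the law of $v(\theta)$ after reweighting the law of $\theta$ by $Z/EZ$.

**A map to the simplex.** Define
$$w_a(\theta)=\Big(r_a(v(\theta))-\frac1{\ell+1}\Big)_+\quad(a\in[K]),\qquad W=\sum_{a=1}^Kw_a,\qquad \bar\theta=\frac\theta{|\theta|},$$
and, with $w=(w_1,\dots,w_K)$,
$$p=\frac{w+(w_0-W)_+\,\bar\theta}{\max\{W,w_0\}}.$$
This map satisfies the assumptions of Proposition 3.

Because $\sum_ar_a\le1$, at most $\ell$ of the $w_a$ are positive at any point. A nonnegative function has zero gradient at any interior zero where it is differentiable. Thus, almost everywhere, at most $\ell$ of the gradients $\nabla w_a$ are nonzero, and each has norm at most $\Lambda\zeta$.

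**The set $\{W>w_0\}$.** Here $p=w/W$. Almost everywhere, $Dp$ has at most $\ell$ nonzero rows, and these sum to zero. Its rank is less than $\ell$, so $\operatorname{tr}_\ell Dp=0$.

**The set $\{W\le w_0\}$.** Here $p=\bar\theta+(w-W\bar\theta)/w_0$. Lipschitz maps that agree on a set have equal derivatives almost everywhere on it. Writing $\mathbf e_a$ for the basis vectors, we obtain
$$Dp=\Big(1-\frac W{w_0}\Big)\frac{I-\bar\theta\mathbf 1^\top}{|\theta|}+\frac1{w_0}\sum_{a=1}^K(\mathbf e_a-\bar\theta)\nabla w_a^\top.$$
Its nuclear norm, the sum of its singular values, satisfies
$$\|Dp\|_*\le\frac{2K}{|\theta|}+\frac{2\ell\Lambda\zeta}{w_0}\le\frac{2\ell}{w_0}\max\Big\{1,\frac\Lambda\lambda\Big\}\,Z^{1/\ell}.$$
For any matrix $M$, $\operatorname{tr}_\ell M$ is the $\ell$-th elementary symmetric function of the eigenvalues. By Weyl's inequality, the sum of their moduli is at most $\|M\|_*$. Hence $|\operatorname{tr}_\ell M|\le\|M\|_*^\ell/\ell!$.

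**Conclusion.** Proposition 3 now gives
$$e^{-1}\le\Big(\frac{2\ell}{w_0}\Big)^\ell\max\Big\{1,\frac\Lambda\lambda\Big\}^\ell E[Z\,\mathbf 1\{W\le w_0\}].$$
If $W\le w_0$, then $\max_ar_a\le1/(\ell+1)+w_0$. The last expectation is therefore at most $EZ$ times the $Q$-probability in the statement. Rearranging completes the proof. ∎

### B.3 Lower bounds in Theorems 1 and 3(ii) and Corollary 1

We treat $m$ studies with $\prod_iL_i=\ell^{m-1}$, which covers both theorems.

**A submodel.** Let $(X,A)$ be uniform and $Y$ conditionally Bernoulli. Partition $\mathcal X$ into cubes of side $h$. For cube $k$, let $\varphi_k$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported inside the cube and equal to one on half its volume. Set
$$\mu(x,a)=\frac12+2\varepsilon\sum_kv_{k,a}\,\varphi_k(x),\qquad v_k\in[0,1]^K.$$
These laws belong to $\mathcal M$ whenever $h\ge h_0=c'\varepsilon^{1/s}$, for a suitable $c'$ depending on $(d,s,H)$. If $h_0<1$, take $h=1/\lfloor1/h_0\rfloor$. If $h_0\ge1$ or $d=0$, use a single cube with $\varphi\equiv1$. In all cases $h^d\lesssim\varepsilon^{d/s}$.

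Fix a protocol and a point $x$ with $\varphi_k(x)=1$. Condition on the seed, fix the parameters of all other cubes, and write $v=v_k$. The studies are then independent.

Since $\mu\in[1/2,3/4]$, the Fisher information for $v$ in one sample is diagonal, with entries at most
$$I_0=\frac{64}3\,\frac{nh^d\varepsilon^2}K\le c''N.$$
By the score identity and Cauchy–Schwarz, each map $v\mapsto\Pr_v(a\in C_i(x))$ is $\sqrt{I_0}$-Lipschitz. Consequently,
$$r_a(v)=\min\{1,2v_a\}\,\frac1m\sum_{i=1}^m\frac{\Pr_v(a\in C_i(x))}{L_i}\tag{1}$$
satisfies the assumptions of Proposition 4 with $\Lambda=2+\sqrt{I_0}$.

When $\max_av_a=1$, we have $\Pi_\varepsilon(x)=\{a:v_a\ge1/2\}$. Independence, a union bound and the inequality of arithmetic and geometric means give
$$\Pr_v(\text{no conflict at }x)\le\sum_{a:\,v_a\ge1/2}\prod_i\Pr_v(a\in C_i(x))\le\ell^{m-1}\sum_ar_a^m\le\big(\ell\max_ar_a\big)^{m-1}.\tag{2}$$

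**The case $K>\ell$.** On the event in Proposition 4, $\ell\max_ar_a\le1-1/(2\ell+2)$. By (2), the conflict probability there is at least $1/(2\ell+2)$. Hence
$$\int\Pr_v(\text{conflict at }x)\,Q(dv)\gtrsim\min\Big\{1,\frac{\log K}{2+\sqrt{I_0}}\Big\}^\ell\gtrsim\min\Big\{1,\frac{\log K}{\sqrt N}\Big\}^\ell.$$
The measure $Q$ does not depend on $x$, the seed or the other cubes. Draw all $v_k$ independently from $Q$ and apply Fubini's theorem. The points $x$ considered have total probability at least $1/2$, so the same bound holds for $\bar R_n$, up to this factor.

**The exponential bound.** Suppose, by symmetry, that $L_1<K$. At $v=0$, some treatment $a$ is omitted from $C_1(x)$ with probability at least $1/K$. At $v=\mathbf e_a$, omitting $a$ causes a conflict. The chi-squared divergence of the first sample law from the second is at most $e^{I_0}-1$. By Cauchy–Schwarz,
$$\Pr_{\mathbf e_a}(a\notin C_1(x))\ge K^{-2}e^{-I_0}.$$
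Replace $Q$ by the uniform law on $\mathbf e_1,\dots,\mathbf e_K$ and average as before. This gives $\bar R_n\ge\frac12K^{-3}e^{-I_0}$.

**Corollary 1.** With exactly $n_0$ observations per arm, the same argument applies with $\ell=1$ and $I_0=\frac{64}3n_0\varepsilon^2$. The conflict probability is at most $\rho+\beta\le2\rho$. Thus $2\rho\ge c\min\{1,\log K/(\varepsilon\sqrt{n_0})\}$ for a universal $c$, and any $\rho_0<c/2$ gives the claim. ∎

### B.4 Lower bound in Theorem 2

Use the constant means $\mu(x,a)=1/2+2\varepsilon v_a$, with $v=\theta/\max_b\theta_b$ and $\theta\in\Delta_K$. Define $r$ by (1). It is continuous in $\theta$, and $r_a=0$ when $\theta_a=0$.

Either $r$ vanishes somewhere, or $r/\sum_ar_a$ satisfies the assumptions of (KKM) and equals the uniform vector somewhere. In both cases, some $\theta$ has $\max_ar_a\le1/K$. There is no seed to condition on, so (2) shows that the conflict probability under this law is at least $1-L_1L_2/K$. ∎

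### B.5 Lower bound in Theorem 3(i)

Füredi [21] proved that an intersecting hypergraph with edges of size at most $L$ has fractional matching number at most $L-1+1/L$. Consequently, in any finite list of pairwise intersecting sets of size at most $L$, with repetitions allowed, some element belongs to at least a fraction $L/(L^2-L+1)$ of the sets.

Use the submodel and conditioning of Appendix B.3. Define $r$ by (1), and apply Proposition 4 with $\ell=L^2-L+1$. It suffices to show that the conflict probability is at least a positive constant on the event in that proposition.

Fix $v$ with $\max_av_a=1$ and an integer $k>2/w_0^2$. Suppose that the conflict probability at $v$ is less than $k^{-2}$. Draw $k$ independent copies of $C_1(x)\cap\Pi_\varepsilon(x)$. The learners are identical, so these copies intersect pairwise with probability greater than $1/2$.

Let $f_a$ be the probability that a copy contains $a$, and let $\hat f_a$ be the observed frequency. Then $f_a\le Lr_a(v)$ and $E\sum_a(\hat f_a-f_a)^2\le L/k$. By Markov's inequality, $\max_a|\hat f_a-f_a|\le\sqrt{2L/k}$ with probability at least $1/2$.

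Some realization has both properties. Applying Füredi's theorem to it gives
$$\max_ar_a(v)\ge\frac1\ell-\sqrt{\frac2{Lk}}>\frac1\ell-w_0=\frac1{\ell+1}+w_0.$$
Thus $v$ lies outside the event in Proposition 4. On that event, the conflict probability is therefore at least $k^{-2}$. Averaging as in Appendix B.3 completes the proof. ∎
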